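\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Chain rules, Bell inequalities and\\ one-shot quantum mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical identities between mutual informations remain true in the one-shot
setting, because one can intersect the events on which the various
information densities are typical. Sen's quantum joint typicality lemma
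provides an intersection good enough for simultaneous decoding, but it
leaves open whether the hypothesis testing mutual information obeys the
corresponding chain rules.

We prove that the basic chain rule holds for all finite dimensional quantum
states. The loss is independent of the dimension, and the error
probabilities add as they do classically, up to an arbitrarily small slack.
We then show that some consequences of the chain rule are false in the
one-shot quantum setting. For every error $\epsilon\in(0,1)$ there are
classical quantum multiple access channels with three senders, inputs of
$O(n)$ bits and an output of $O(n^2)$ qubits, on which a six term identity
fails by $n-O(1)$ bits, the constants depending on $\epsilon$. Together
these results give a dichotomy. The telescoping identities of a family of
sets of senders all survive in the one-shot quantum setting if and only if
the inclusion graph of the family is chordal. The counterexamples come from
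making information densities violate a Bell inequality.
\end{abstract}

\section{Introduction}
The chain rule is what allows one description of a rate region to be
converted into another. In the one-shot setting, where a channel is used
only once, rates are given by the hypothesis testing mutual information
$I_H^\epsilon$ \cite{WR}. Sen \cite{Sen} constructed a notion of
intersection of quantum tests, and used it to obtain one-shot inner bounds
for the multiple access channel (MAC) in terms of $I_H^\epsilon$. He
observed that a fully satisfactory intersection would also give a chain rule
for $I_H^\epsilon$, that his construction does not, and he left the matter
open.

In this paper we prove that chain rule. We also show that the larger hope
behind the question cannot be met. Some identities that follow classically
from a single intersection of events are false for quantum channels, by a
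constant fraction of the rates involved.

\subsection{Chain rules and cycles}
For a state $\rho$ and a positive semidefinite operator $\sigma$, let
\[
D_H^\epsilon(\rho\|\sigma):=-\log\min\{\Tr[\Pi\sigma]:
0\le\Pi\le\one,\ \Tr[\Pi\rho]\ge1-\epsilon\},
\]
and $I_H^\epsilon(A:B):=D_H^\epsilon(\rho^{AB}\|\rho^A\otimes\rho^B)$.
Consider a state $\rho$ of a receiver $Z$ and senders $X_1,\ldots,X_k$, all
of which may be quantum. For sets $S\subsetneq T\subseteq[k]$ define
\begin{equation}\label{eq:I}
I^\epsilon(S,T):=D_H^\epsilon\Big(\rho^{ZX_T}\,\Big\|\,
\rho^{ZX_S}\otimes\bigotimes_{j\in T\setminus S}\rho^{X_j}\Big).
\end{equation}
For independent senders this equals $I_H^\epsilon(X_{T\setminus S}:ZX_S)$.
It governs the rate of the senders in $T\setminus S$ when the inputs in $S$
are known and those outside $T$ are treated as noise.

If $D_H^\epsilon$ is replaced by the relative entropy, (\ref{eq:I}) takes
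the form $F(T)-F(S)$ for a set function $F$. Hence the signed sum of these
quantities around any cycle vanishes. The one-shot version of such an
identity compares small error quantities on one side with large error
quantities on the other.

\begin{definition}
Two sets are {\em comparable} if one properly contains the other. A {\em
cycle} of length $l\ge3$ is a sequence of distinct sets
$S_0,\ldots,S_{l-1}$ in which $S_e$ and $S_{e+1}$ are comparable for all
$e$, indices being taken modulo $l$. Given errors $\epsilon_e\in(0,1)$, the
{\em defect} of the cycle is $\Delta:=\sum_e v_e$, where
\[
v_e:=\begin{cases}
I^{\epsilon_e}(S_e,S_{e+1}) & \text{if } S_e\subset S_{e+1},\\
-I^{1-\epsilon_e}(S_{e+1},S_e) & \text{if } S_e\supset S_{e+1}.
\end{cases}
\]
\end{definition}

A one-shot chain rule is an upper bound on a defect. The basic chain rule
$I(X_1:Z)+I(X_2:ZX_1)=I(X_1X_2:Z)$ for independent senders comes from the
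cycle $\emptyset,\{1\},\{1,2\}$. The hexagon
$\{1\},\{1,2\},\{2\},\{2,3\},\{3\},\{1,3\}$ gives the identity
\begin{equation}\label{eq:hexagon}
I(X_2:ZX_1)+I(X_3:ZX_2)+I(X_1:ZX_3)=I(X_1:ZX_2)+I(X_2:ZX_3)+I(X_3:ZX_1).
\end{equation}

\subsection{Chain rules in the classical setting}
Suppose that all registers are classical, with joint distribution $p$.
Define the information densities
\[
h_S:=\log\frac{p(z,x_S)}{p(z)\prod_{j\in S}p(x_j)}.
\]
By Fact~\ref{fact:spectrum} below, the event
$h_{S_{e+1}}-h_{S_e}\ge v_e-2\log(3/\delta)$ has probability at least
$1-\epsilon_e-\delta$. Let $\sum_e\epsilon_e\le1-\gamma$ with $\gamma>0$,
and take $\delta=\gamma/(2l)$. The $l$ events then have a common point. At
that point the increments of $h$ add up to zero, so
\begin{equation}\label{eq:classical}
\Delta\le 2l\log(6l/\gamma).
\end{equation}
Thus every cycle gives a valid classical one-shot chain rule, whose loss
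does not depend on the alphabets.

\subsection{Extending chain rules to the quantum setting}
In the quantum setting each increment $h_T-h_S$ still has a well defined
distribution. However, no joint distribution is given in which the events
could be intersected. Our first result is that three nested sets behave as
though there were one.
\begin{quote}\em
For every state in which $X_1$ and $X_2$ are independent, and all
$\epsilon_1,\epsilon_2,\delta>0$ with $\epsilon_1+\epsilon_2+\delta<1$,
\[
I_H^{\epsilon_1+\epsilon_2+\delta}(X_1X_2:Z)\ \ge\
I_H^{\epsilon_1}(X_1:Z)+I_H^{\epsilon_2}(X_2:ZX_1)-c(\delta),
\]
where $c(\delta)=O(\delta^{-1}\log(2/\delta))$.
\end{quote}
The sum $\epsilon_1+\epsilon_2$ cannot be reduced, even classically.
Theorem~\ref{thm:chain} also gives the reverse inequality, and allows
arbitrary reference operators.

One would now like to derive (\ref{eq:hexagon}) by writing each term as
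$I(X_T:Z)-I(X_S:Z)$. This does not work, because $I(X_S:Z)$ then appears
once with small error and once with large error, and the two do not cancel.
Our second result is that no other derivation works either.
\begin{quote}\em
For every $\epsilon\in(0,1)$ and every $n$ there is a three sender classical
quantum MAC, with independent uniform inputs of $O(n)$ bits and an output of
$O(n^2)$ qubits, such that
\begin{align*}
&I_H^{\epsilon}(X_2:ZX_1)+I_H^{\epsilon}(X_3:ZX_2)+I_H^{\epsilon}(X_1:ZX_3)\\
&\quad\ge\ I_H^{1-\epsilon}(X_1:ZX_2)+I_H^{1-\epsilon}(X_2:ZX_3)
+I_H^{1-\epsilon}(X_3:ZX_1)+n-O(1).
\end{align*}
The implied constants depend only on $\epsilon$.
\end{quote}
Every term here is $O(n)$, so the violation has the largest possible order.
The channels are not memoryless. For tensor power states, Stein's lemma
restores every such identity to first order.

The boundary between the two behaviours can be located exactly. The {\em
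inclusion graph} of a family of sets joins two members when they are
comparable. A graph is {\em chordal} if it has no induced cycle of length
four or more. Theorem~\ref{thm:main} says the following.
\begin{quote}\em
If the inclusion graph of a family $\cF$ of subsets of $[k]$ is chordal,
then every cycle in $\cF$ has dimension independent bounded defect whenever
$\sum_e\epsilon_e<1$. Otherwise some cycle in $\cF$ can have defect linear
in the input length, however small the fixed errors are.
\end{quote}

The proofs use two tools. The first concerns a bipartite pure state. A
product operator barely sees the coherence between Schmidt coefficients of
very different size. So the logarithm of the Schmidt coefficient acts like a
classical variable shared by the two sides. For nested sets
$S\subset T\subset U$, this variable is essentially $h_T$, while $h_S$ and
$h_U$ are observables on opposite sides of the cut.

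The second tool shows that incomparable sets behave quite differently. We
encode qubits into four registers so that the entanglement across one cut
records a standard basis measurement, while the entanglement across a
crossing cut records a Hadamard basis measurement. This lets us build a
channel in which $h_{\{1\}},h_{\{2\}},h_{\{3\}}$ are three measurements of
one party in a Bell experiment, and $h_{\{1,2\}},h_{\{2,3\}},h_{\{1,3\}}$
are three measurements of the other. The argument for (\ref{eq:classical})
is then the proof of a Bell inequality. We violate that inequality almost
maximally, using only the two bases available to us.

\subsection{Related work}
The classical argument above belongs to the information spectrum method
\cite{Han}. The distribution that we attach to a pair of quantum states is
that of Nussbaum and Szko{\l}a \cite{NS}. Its relation to $D_H^\epsilon$ is
due to Li \cite{Li} and to Tomamichel and Hayashi \cite{TH}.

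Several dimension independent three term rules are known. Vitanov {\it et
al\/} \cite{VDTR} proved them for smooth min- and max-entropies, where
smoothing distances accumulate rather than error probabilities. Dupuis {\it
et al\/} \cite{DKFRR} proved one direction for the hypothesis testing
entropy, with one error entering through its square root. Chakraborty and
Kapshikar \cite{CK} derived chain rules for one-shot mutual informations by
comparing coding theorems with converses. To our knowledge, the additive
errors in Theorem~\ref{thm:chain}, the failure of longer rules and the
dichotomy are new.

Simultaneous decoding has recently been revisited in \cite{Wilde,KN}.
Collins \cite{Collins} disproved the simultaneous smoothing conjecture of
\cite{DF}, which asks for another kind of intersection. His counterexample
is a tensor power, so it satisfies all our identities to first order.

Lemma~\ref{lem:decohere} is an elementary estimate in the spirit of
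entanglement spread \cite{HW}; related arguments appear in \cite{AP}. The
noncommutativity of logarithms of overlapping marginals is studied in
physics through the modular commutator \cite{KSKA}. The Bell inequality for
a cycle of length four is due to Zohren and Gill \cite{ZG}, and its
asymptotically maximal violation was proved in \cite{ZRGW}. The fractional
shifts in our experiment are those of the chained inequality of \cite{BKP}.
What we add is a version for every even length that needs only standard and
Hadamard measurements. The role of chordality in gluing distributions goes
back to Vorob'ev \cite{Vor}.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} collects the facts that we need about
$D_H^\epsilon$. Section~\ref{sec:schmidt} develops the first tool, and
Section~\ref{sec:chain} derives the valid chain rules from it.
Section~\ref{sec:gadget} develops the second tool. Section~\ref{sec:mac}
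constructs the channels and proves the dichotomy. Open problems are in
Section~\ref{sec:conclusion}. The Bell experiment is constructed in
Appendix~\ref{sec:bell}.

\section{Preliminaries}\label{sec:prelim}
All registers are finite dimensional, and logarithms are to base two. A state
is {\em flat} if it is proportional to a projector. Whenever we compare
$\rho$ with $\sigma$, we assume that the support of $\rho$ lies in that of
$\sigma$. This is automatic in (\ref{eq:I}).

Let $\rho=\sum_a\lambda_a\ketbra{e_a}$ and
$\sigma=\sum_b\mu_b\ketbra{f_b}$ be spectral decompositions. We write
$\Lambda(\rho\|\sigma)$ for a random variable that equals
$\log(\lambda_a/\mu_b)$ with probability
$\lambda_a|\langle e_a|f_b\rangle|^2$. Its distribution does not depend on
the choice of eigenbases. The Schmidt decomposition gives another
description.

\begin{fact}\label{fact:purify}
Let $\psi^{PR}$ purify $\rho^P$. Measure the observable $\psi^R$ on $R$ and
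the observable $\sigma$ on $P$, obtaining $\lambda$ and $\mu$. Then
$\log(\lambda/\mu)$ is distributed as $\Lambda(\rho\|\sigma)$.
\end{fact}

The next fact \cite{Li,TH} says that $D_H^\epsilon$ is essentially a
quantile of $\Lambda$. We include a proof to fix the constants.

\begin{fact}\label{fact:spectrum}
Let $\Lambda=\Lambda(\rho\|\sigma)$,
$D^\epsilon=D_H^\epsilon(\rho\|\sigma)$ and $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\Pr[\Lambda<t]\le\epsilon$, then $D^\epsilon\ge t$.
\item[(b)] $\Pr[\Lambda\le D^\epsilon-2\log(3/\delta)]\le\epsilon+\delta$.
\item[(c)] $\Pr[\Lambda>D^{1-\epsilon}]\le\epsilon$.
\item[(d)] If $\Pr[\Lambda>t]<\epsilon-\delta$, then
$D^{1-\epsilon}\le t+2\log(3/\delta)$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), let $Q_a$ project onto the eigenvalues of $\sigma$ that are at most
$2^{-t}\lambda_a$. Let $\Pi$ project onto the span of the vectors $Q_ae_a$.
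Then $\bra{e_a}\Pi\ket{e_a}\ge\|Q_ae_a\|^2$, so
$\Tr[\Pi\rho]\ge\Pr[\Lambda\ge t]$. Orthonormalise the vectors $Q_ae_a$ in
increasing order of $\lambda_a$. The vector produced at step $a$, if any,
lies in the range of $Q_a$. Hence
$\Tr[\Pi\sigma]\le\sum_a2^{-t}\lambda_a=2^{-t}$.

For (b), let $\Pi$ be an optimal test and $t=D^\epsilon-2\log(3/\delta)$.
For a matrix $W$, let $N(W)$ be the Euclidean norm of the entries
$\bra{f_b}W\ket{e_a}$ with $\lambda_a\le2^t\mu_b$. We have
\[
N(\Pi\sqrt\rho)^2\le2^t\Tr[\Pi^2\sigma]\le\delta^2/9,\qquad
N((\one-\Pi)\sqrt\rho)^2\le\epsilon.
\]
So $\Pr[\Lambda\le t]=N(\sqrt\rho)^2\le(\sqrt\epsilon+\delta/3)^2
\le\epsilon+\delta$.

By (a), $\Pr[\Lambda<t]>1-\epsilon$ for every $t>D^{1-\epsilon}$, which
gives (c). Finally, (d) follows from (b) applied with error $1-\epsilon$.
\end{proof}

For $S\subsetneq T$ we write $\Lambda(S,T)$ for the random variable
associated with the two arguments in (\ref{eq:I}), and we set
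$\Lambda(T,S):=-\Lambda(S,T)$. By parts (b) and (c), each step of a cycle
satisfies
\begin{equation}\label{eq:step}
\Pr[\Lambda(S_e,S_{e+1})<v_e-2\log(3/\delta)]\le\epsilon_e+\delta.
\end{equation}

\section{The Schmidt coefficient as a classical variable}\label{sec:schmidt}
Fix a bipartite unit vector $\psi=\sum_i\sqrt{\lambda_i}\ket i\ket i$ with
all $\lambda_i>0$. For a set $J$ of indices, let $\psi_J$ be the part of the
sum with $i\in J$.

\begin{lemma}\label{lem:decohere}
Suppose that $\sqrt{\lambda_{i'}}\le\theta\sqrt{\lambda_i}$ for all $i\in J$
and $i'\in J'$. If $V$ and $W$ have operator norm at most one, then
$|\bra{\psi_J}V\otimes W\ket{\psi_{J'}}|\le\theta\|\psi_J\|^2$.
\end{lemma}
\begin{proof}
The left side is at most
$\theta\sum_{i\in J}\lambda_i\sum_{i'}|V_{ii'}||W_{ii'}|$. Each inner sum is
at most one by the Cauchy--Schwarz inequality.
\end{proof}

Let $\alpha$ be an observable on the left system and $\beta$ an observable
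on the right system. Measuring either system in its Schmidt basis yields a
value $\kappa=\log\lambda_i$. Each of the three pairs $(\alpha,\kappa)$,
$(\kappa,\beta)$ and $(\alpha,\beta)$ has a joint distribution, obtained by
measuring its first member on the left and its second on the right. These
are three different experiments, but they nearly obey a common union bound.

\begin{proposition}\label{prop:union}
Let $s\in\{+1,-1\}$, let $L\ge1$ be an integer and let $0<\delta\le1$. For
all real $t_1,t_2$,
\begin{align*}
&\Pr\big[s(\beta-\alpha)<t_1+t_2-2L\log(7/\delta)\big]\\
&\qquad\le\Big(1+\frac2L\Big)
\big(\Pr[s(\kappa-\alpha)<t_1]+\Pr[s(\beta-\kappa)<t_2]\big)+\delta.
\end{align*}
\end{proposition}
\begin{proof}
Put $r:=2\log(7/\delta)$. For an integer $j$, let {\em cell} $j$ consist of
the indices $i$ with $jr\le s\log\lambda_i<(j+1)r$, and let $\psi_j$ be the
corresponding part of $\psi$. Define
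\[
m_j:=\Pr[\text{cell }j,\ s(\kappa-\alpha)<t_1]
+\Pr[\text{cell }j,\ s(\beta-\kappa)<t_2],
\qquad m:=\sum_jm_j.
\]
Group the cells into {\em blocks} of $L$ consecutive cells, each block
starting at some $j\equiv o\pmod L$. By averaging, we can choose $o$ so that
\begin{equation}\label{eq:offset}
\sum_{j\equiv o}(m_{j-1}+m_j)\le 2m/L.
\end{equation}
Let $[u_j,u_j+Lr)$ be the interval covered by the block containing cell $j$.
Let $P_j$ be the spectral projector for $s\alpha\le u_j+Lr-t_1$, and $Q_j$
the spectral projector for $s\beta\ge u_j+t_2$. Set
$\xi_j:=(\one-P_j\otimes Q_j)\psi_j$.

On the range of $P_j\otimes Q_j$ we have $s(\beta-\alpha)\ge t_1+t_2-Lr$.
So the projector for the event on the left side of the proposition
annihilates $\psi-\sum_j\xi_j$. The probability of that event is therefore
at most $\|\sum_j\xi_j\|^2$. We split this squared norm into three parts.

First take any set $J$ of cells within one block, with common projectors
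$P,Q$. Note that
$\one-P\otimes Q\le(\one-P)\otimes\one+\one\otimes(\one-Q)$, and that an
operator acting on one side has no matrix elements between different cells.
For an index in this block, failure of $P$ implies $s(\kappa-\alpha)<t_1$
and failure of $Q$ implies $s(\beta-\kappa)<t_2$. Hence
$\|\sum_{j\in J}\xi_j\|^2\le\sum_{j\in J}m_j$. The terms within blocks thus
contribute at most $m$. We also get $\|\xi_j\|^2\le m_j$.

Next take adjacent cells in different blocks. Since
$2|\langle\xi_{j-1}|\xi_j\rangle|\le m_{j-1}+m_j$, they contribute at most
$2m/L$ by (\ref{eq:offset}).

Finally take cells $j,j'$ in different blocks with $d:=|j-j'|\ge2$, where
$j$ has the larger Schmidt coefficients. Expanding
$\langle\xi_j|\xi_{j'}\rangle$ gives four terms. One of them is
$\langle\psi_j|\psi_{j'}\rangle=0$. By Lemma~\ref{lem:decohere}, each of the
other three is at most $2^{-(d-1)r/2}\|\psi_j\|^2$ in absolute value. Since
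$j$ and $d$ determine $j'$, these pairs contribute at most
\[
6\sum_{d\ge2}2^{-(d-1)r/2}=\frac{6}{7/\delta-1}\le\delta.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:three}
Let $\rho^{AB}$ be a state and let $\sigma^A,\tau^B$ be positive
semidefinite. Proposition~\ref{prop:union} holds with $\kappa-\alpha$,
$\beta-\kappa$ and $\beta-\alpha$ replaced respectively by
\[
\Lambda_1:=\Lambda(\rho^A\|\sigma^A),\quad
\Lambda_2:=\Lambda(\rho^{AB}\|\rho^A\otimes\tau^B),\quad
\Lambda_3:=\Lambda(\rho^{AB}\|\sigma^A\otimes\tau^B).
\]
\end{corollary}
\begin{proof}
Purify $\rho^{AB}$ to $\psi^{ABR}$ and cut it between $A$ and $BR$. Take
$\alpha=\log\sigma^A$ and $\beta=\log\psi^R-\log\tau^B$. The logarithms may
be defined arbitrarily on the kernels, which have probability zero. By
definition, $\kappa-\alpha$ is distributed as $\Lambda_1$. By
Fact~\ref{fact:purify}, $\beta-\alpha$ is distributed as $\Lambda_3$. The
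same fact with $\rho^A$ in place of $\sigma^A$ shows that $\beta-\kappa$ is
distributed as $\Lambda_2$.
\end{proof}

\section{The one-shot quantum chain rule}\label{sec:chain}
We now state the three term rule in its general form.

\begin{theorem}\label{thm:chain}
Let $\rho^{AB}$ be a state. Let $\sigma^A,\tau^B$ be positive semidefinite
operators whose supports contain those of $\rho^A,\rho^B$. Let
$\epsilon_1,\epsilon_2,\delta>0$, let $L\ge1$ be an integer, and put
\[
\epsilon:=(1+2/L)(\epsilon_1+\epsilon_2)+\delta,\qquad
c:=(2L+4)\log(49/\delta).
\]
If $\epsilon<1$, then
\begin{align*}
D_H^{\epsilon}(\rho^{AB}\|\sigma^A\otimes\tau^B)&\ge
D_H^{\epsilon_1}(\rho^A\|\sigma^A)
+D_H^{\epsilon_2}(\rho^{AB}\|\rho^A\otimes\tau^B)-c,\\
D_H^{1-\epsilon}(\rho^{AB}\|\sigma^A\otimes\tau^B)&\le
D_H^{1-\epsilon_1}(\rho^A\|\sigma^A)
+D_H^{1-\epsilon_2}(\rho^{AB}\|\rho^A\otimes\tau^B)+c.
\end{align*}
\end{theorem}
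\begin{proof}
Write $D_i$ for the hypothesis testing relative entropy that corresponds to
$\Lambda_i$. We apply Corollary~\ref{cor:three} with $\delta':=\delta/7$ in
place of $\delta$.

For the first inequality take $s=1$ and
$t_i=D_i^{\epsilon_i}-2\log(3/\delta')$. By Fact~\ref{fact:spectrum}(b),
\[
\Pr[\Lambda_3<t_1+t_2-2L\log(7/\delta')]
\le(1+2/L)(\epsilon_1+\epsilon_2+2\delta')+\delta'\le\epsilon.
\]
Now use Fact~\ref{fact:spectrum}(a).

For the second take $s=-1$ and $t_i=-D_i^{1-\epsilon_i}$. By
Fact~\ref{fact:spectrum}(c),
\[
\Pr[\Lambda_3>D_1^{1-\epsilon_1}+D_2^{1-\epsilon_2}+2L\log(7/\delta')]
\le\epsilon-6\delta'.
\]
Now use Fact~\ref{fact:spectrum}(d) with $\delta'$.
\end{proof}

The rule stated in the introduction follows on taking $A=ZX_1$, $B=X_2$,
$\sigma=\rho^Z\otimes\rho^{X_1}$ and $\tau=\rho^{X_2}$, with
$L=\lceil4/\delta\rceil$ and with $\delta/2$ in place of $\delta$. Keeping
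$L$ constant instead gives a loss of $O(\log(2/\delta))$ at the price of a
constant factor in the errors.

\medskip\noindent{\bf Remark:}
The sum $\epsilon_1+\epsilon_2$ is optimal. Let $X_1,X_2$ be uniform $n$-bit
strings. Let the channel erase only $X_1$ with probability $\epsilon_1$,
erase only $X_2$ with probability $\epsilon_2$, and otherwise deliver both.
By Fact~\ref{fact:spectrum}, $I_H^{\epsilon_1}(X_1:Z)$ and
$I_H^{\epsilon_2}(X_2:ZX_1)$ are both at least $n$, whereas
$I_H^\epsilon(X_1X_2:Z)\le n+O(1)$ for every fixed
$\epsilon<\epsilon_1+\epsilon_2$.

\medskip
We turn to longer cycles. Call a cycle {\em triangulable} if it can be
reduced to two sets by repeatedly deleting a set whose two current
neighbours are comparable.

\begin{theorem}\label{thm:cycle}
For every state, every triangulable cycle of length $l$, and all errors with
$\sum_e\epsilon_e\le1-\gamma$, where $\gamma>0$, we have
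\[
\Delta\le\frac{18\,l^2}{\gamma}\log\frac{21\,l}{\gamma}.
\]
\end{theorem}
\begin{proof}
Put $\delta:=\gamma/(3l)$, $L:=\lceil2/\delta\rceil$ and
$w:=(6/\delta)\log(7/\delta)\ge2L\log(7/\delta)$. Let $S,T,U$ be pairwise
comparable sets in any order, and define
\[
p_1:=\Pr[\Lambda(S,T)<t_1],\quad p_2:=\Pr[\Lambda(T,U)<t_2],\quad
p_3:=\Pr[\Lambda(U,S)<t_3].
\]
We claim that $t_1+t_2+t_3>w$ implies $p_1+p_2+p_3\ge1-2\delta$.

The claim is invariant under cyclic rotation, so we may assume that $T$ is
the middle set of the three. Apply Corollary~\ref{cor:three} with $A=ZX_T$,
and with $B$ consisting of the remaining senders of the largest set. Take
$s=1$ if $S\subset U$ and $s=-1$ otherwise. This gives
\[
1-p_3=\Pr[\Lambda(S,U)\le-t_3]\le(1+\delta)(p_1+p_2)+\delta.
\]
The claim follows if $p_1+p_2\le1$, and it is trivial otherwise. Letting
$t_3$ decrease to $w-t_1-t_2$, we obtain, for any order of the three sets,
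\begin{equation}\label{eq:triangle}
\Pr[\Lambda(S,U)<t_1+t_2-w]\le p_1+p_2+2\delta.
\end{equation}

Start from (\ref{eq:step}) and use (\ref{eq:triangle}) at each of the $l-2$
deletions. We are left with two sets $S,T$ and thresholds $t,t'$ satisfying
$t+t'=\Delta-2l\log(3/\delta)-(l-2)w$ and
\[
\Pr[\Lambda(S,T)<t]+\Pr[-\Lambda(S,T)<t']\le1-\gamma+l\delta+2(l-2)\delta<1.
\]
Some value of $\Lambda(S,T)$ therefore lies in $[t,-t']$, and so $t+t'\le0$.
Since $2l\le12/\delta$, we conclude that
$\Delta\le(6l/\delta)\log(7/\delta)$.
\end{proof}

With two senders every cycle is triangulable. In particular the square
$\emptyset,\{1\},\{1,2\},\{2\}$ gives a chain rule that needs no
independence assumption. For every tripartite quantum state and all errors
with $\epsilon_1+\cdots+\epsilon_4\le1-\gamma$,
\[
I_H^{\epsilon_1}(A:C)+I_H^{\epsilon_2}(B:AC)\le
I_H^{1-\epsilon_3}(AB:C)+I_H^{1-\epsilon_4}(A:B)
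+\frac{288}{\gamma}\log\frac{84}{\gamma}.
\]

\section{Recording incompatible measurements in entropies}\label{sec:gadget}
Fix a scale $n\ge1$. We say that a channel {\em records} an orthonormal
basis $\{\ket x\}$ with function $f$ if it has the form
\[
\omega\mapsto\sum_x\bra x\omega\ket x\,\pi_x,
\]
where the $\pi_x$ are flat states with mutually orthogonal supports, and
$\pi_x$ has rank $r\,2^{-nf(x)}$ for some $r$ independent of $x$.

\begin{proposition}\label{prop:gadget}
Fix $f,f':\{0,1\}^q\to\mathbb Z$. For every $n$ there is an isometry $V$
from $q$ qubits into four registers $ABCD$ with the following properties.
\begin{enumerate}
\item The induced channels to $AB$ and to $CD$ record the standard basis
with function $f$.
\item The induced channels to $AD$ and to $CB$ record the Hadamard basis
with function $f'$.
\item The induced channels to $A$ and to $C$ have constant flat outputs.
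\item $B$ and $D$ have $O(n)$ qubits, and $A$ and $C$ have $O(n^2)$ qubits.
\end{enumerate}
\end{proposition}
\begin{proof}
By adding constants, assume that $f,f'\ge0$. Let
$M:=n\max\{\sum_xf(x),\sum_xf'(x)\}$. The register $B$ consists of $M$
ancilla qubits and the $q$ input qubits. Write $\mathsf X,\mathsf Z$ for the
Pauli matrices. Let $G$ be the set of unitaries on $B$ of the form
\[
\sum_{u\in\mathbb F_2^M}\ketbra u\otimes
(-1)^{\varphi(u)}\,\mathsf X^{\xi(u)}\mathsf Z^{\zeta(u)},
\]
where $\xi,\zeta:\mathbb F_2^M\to\mathbb F_2^q$ are affine and $\varphi$ is
a polynomial over $\mathbb F_2$ of degree at most two. Commuting
$\mathsf Z^{\zeta}$ past $\mathsf X^{\xi'}$ produces the sign
$(-1)^{\zeta\cdot\xi'}$, whose exponent has degree at most two. So $G$ is a
group, of order $2^{O(n^2)}$.

Choose disjoint sets $J_y\subseteq[M]$, $y\in\{0,1\}^q$, with $|J_y|=nf(y)$.
Let $H\le G$ be generated by the operators $\mathsf Z_1,\ldots,\mathsf Z_q$
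on the input qubits, together with the gates
\[
\text{``if ancilla $i$ is $1$, apply $(-1)^{y_j}\mathsf Z_j$''},
\qquad y\in\{0,1\}^q,\ i\in J_y,\ j\in[q].
\]
These generators are commuting involutions, so $|H|=2^{O(n)}$. Averaging
over $H$ amounts to applying each generator independently with probability
$1/2$. The first $q$ generators dephase the input in the standard basis. On
input $\ket x$, the gate $(y,i,j)$ acts as $\mathsf Z^{x_j\oplus y_j}$ on
ancilla $i$. So the ancillas in $J_y$ are dephased exactly when $y\ne x$.
Writing $\ket+$ for the uniform superposition on all the ancillas, we get
\begin{equation}\label{eq:twirl}
\frac1{|H|}\sum_{h\in H}h(\ketbra+\otimes\omega)h^\dagger
=\sum_x\bra x\omega\ket x\,\nu_x\otimes\ketbra x,
\end{equation}
where $\nu_x$ is flat of rank $2^{n\sum_yf(y)-nf(x)}$. Define $H'\le G$ in
the same way from $f'$, with $\mathsf X_j$ in place of $\mathsf Z_j$. It
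satisfies the analogue of (\ref{eq:twirl}) in the Hadamard basis.

Colour the elements of $G$ so that distinct elements in a common left coset
of $H$, or of $H'$, receive different colours. A greedy colouring $d$ uses
at most $|H|+|H'|$ colours. Define
\[
V\ket\phi:=\frac1{\sqrt{|G|}}\sum_{U\in G}\ket{UH}^A\otimes
\big(U\ket+\ket\phi\big)^B\otimes\ket{UH'}^C\otimes\ket{d(U)}^D.
\]
The pair $(UH',d(U))$ determines $U$. Hence $V$ is an isometry, and tracing
out $CD$ gives
\[
\omega\mapsto\frac1{|G|}\sum_{U\in G}\ketbra{UH}\otimes
U(\ketbra+\otimes\omega)U^\dagger.
\]
Applying (\ref{eq:twirl}) within each coset shows that this channel records
the standard basis with function $f$. Its marginal on $A$ is uniform on the
cosets. By symmetry, the channel to $CB$ records the Hadamard basis with
function $f'$, and its marginal on $C$ is uniform on the cosets of $H'$.

It remains to treat the complementary channels. Write $V\ket x$ as a matrix
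$W_x$ with rows indexed by $AB$ and columns by $CD$. We have shown that
$W_xW_y^\dagger=\delta_{xy}\pi_x$. For $x\ne y$, this says that
$W_x^\dagger W_x$ and $W_y^\dagger W_y$ have orthogonal supports. The
orthogonality of $\pi_x$ and $\pi_y$ gives $W_y^\dagger W_x=0$. The channel
to $CD$ maps $\ket x\bra y$ to the transpose of $W_y^\dagger W_x$, and
$W_x^\dagger W_x$ has the same nonzero spectrum as $\pi_x$. So this channel
also records the standard basis with function $f$. The same argument applies
to $AD$. The sizes of the registers are clear from the construction.
\end{proof}

We will feed the following Bell experiment into these isometries. Classical
random variables cannot satisfy all its events at once, since together they
imply $a_0\ge a_0+1$.

\begin{proposition}\label{prop:bell}
Let $m\ge2$ and $\eta>0$. There exist:
\begin{itemize}
\item a pure state $\Phi$ of finitely many strings of qubits, each string
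held by Alice or by Bob;
\item for each string, an integer valued function of its standard basis
outcome, and another of its Hadamard basis outcome;
\item for each party, settings $0,\ldots,m-1$, each of which selects one of
the two bases for every string of that party;
\end{itemize}
with the following property. Let $a_i$ be the sum of the function values of
Alice's strings in setting $i$, and let $b_j$ be the same for Bob in setting
$j$. Then each of the $2m$ events
\[
b_j\ge a_j\quad(0\le j<m),\qquad a_{j+1}\ge b_j\quad(0\le j<m-1),\qquad
a_0\ge b_{m-1}+1
\]
has probability at least $1-\eta$ when the two settings named in it are
used.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:bell}.
\end{proof}

\section{Failure of chain rules for the classical quantum MAC}\label{sec:mac}
A classical quantum MAC maps classical inputs $(x_1,\ldots,x_k)$ to a
quantum state on $Z$. We always give it independent uniform inputs.

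\begin{theorem}\label{thm:fail}
Fix $\epsilon\in(0,1)$, and a cycle of subsets of $[k]$ of length at least
four in which no three members are nested. For every $n$ there is a
classical quantum MAC with inputs of $O(n)$ bits and an output of $O(n^2)$
qubits for which the defect, with all errors equal to $\epsilon$, is at
least $n-O(1)$. The implied constants depend only on $\epsilon$ and the
cycle.
\end{theorem}
\begin{proof}
As no three members are nested, the steps alternate in direction. So the
cycle can be written as
\[
S_0\subset T_0\supset S_1\subset T_1\supset\cdots\supset
S_{m-1}\subset T_{m-1}\supset S_0,\qquad m\ge2.
\]
For the same reason, every proper inclusion between members has the form
$S_i\subset T_j$.

Take the experiment of Proposition~\ref{prop:bell} with $\eta=\epsilon/3$.
Encode each string by the isometry of Proposition~\ref{prop:gadget} for its
two functions, and call the resulting pure state $\Psi$. We call the
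registers of types $B$ and $D$ {\em small}. Each member of the cycle is {\em
entitled} to some small registers, as follows.
\begin{itemize}
\item For each of Alice's strings, $S_i$ is entitled to $B$ if her setting
$i$ selects the standard basis, and to $D$ otherwise. It is entitled to none
of Bob's registers.
\item $T_j$ is entitled to all of Alice's small registers. For each of Bob's
strings, it is entitled to $B$ if his setting $j$ selects the standard
basis, and to $D$ otherwise.
\end{itemize}
Entitlement is monotone under inclusion of members. Let $\cR(S)$ consist of
all the $A$ registers and the small registers to which $S$ is entitled.

\medskip\noindent{\em The channel.}
Let $R$ be a small register of $q_R$ qubits and let $S$ be a member entitled
to it. The input of each sender $i\in S$ contains a string $x_{i,R,S}$ of
$2q_R$ bits. The inputs consist of these strings and nothing else.

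The channel prepares $\Psi$, discards the $C$ registers and outputs the $A$
registers. For each small register $R$, it draws an independent uniform key
$\mathsf k_R$ of $2q_R$ bits. It outputs $R$ conjugated by the Pauli
operator labelled by $\mathsf k_R$. For every $S$ entitled to $R$, it also
outputs the classical string
\[
c_{R,S}:=\mathsf k_R\oplus\bigoplus_{i\in S}x_{i,R,S}.
\]
The inputs and the output have the sizes claimed.

Consider $\rho^{ZX_S}$ for a member $S$. If $S'\not\subseteq S$, the string
$c_{R,S'}$ is masked by an input outside $X_S$, so it is uniform and
independent of everything else. If $S$ is entitled to $R$, then $X_S$ and
$c_{R,S}$ determine $\mathsf k_R$. If it is not, then no member contained in
$S$ is entitled to $R$ either, and so $R$ is maximally mixed and independent
of everything else.

Thus the classical part $(X_S,c)$ is uniform on its support, of size $w_S$
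say. Given its value, the quantum part equals
$\Psi^{\cR(S)}\otimes\one/d_S$ up to known Pauli operators. Here $d_S$ is
the total dimension of the small registers outside $\cR(S)$.

Now let $S\subset T$ be members. In each classical block of $\rho^{ZX_T}$,
undo the Pauli operators known to $T$ in both arguments of (\ref{eq:I}).
These include the operators known to $S$, and the others act on maximally
mixed factors of the second argument. We obtain, in distribution,
\begin{equation}\label{eq:pad}
\Lambda(S,T)=\Lambda\big(\Psi^{\cR(T)}\,\big\|\,
\Psi^{\cR(S)}\otimes\one\big)+F_0(T)-F_0(S),
\end{equation}
where $F_0(S):=\log(|\mathcal X_S|/(w_Sd_S))$ and $\mathcal X_S$ is the
alphabet of $X_S$.

\medskip\noindent{\em The information densities.}
Let $p_i(x)$ and $q_j(y)$ be the distributions of the complete outcomes of
Alice's setting $i$ and of Bob's setting $j$ on $\Phi$. By
Proposition~\ref{prop:gadget}, the marginal $\Psi^{\cR(S_i)}$ is a direct
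sum of flat blocks indexed by $x$. The eigenvalue on block $x$ is
$p_i(x)2^{na_i(x)}/r_i$, for a number $r_i$ independent of $x$.

The complement of $\cR(T_j)$ consists of $C$ for each of Alice's strings,
and of $CD$ or $CB$ for each of Bob's strings, according as his setting $j$
selects the standard or the Hadamard basis. Its marginal is therefore a
direct sum of flat blocks indexed by $y$, with eigenvalues
$q_j(y)2^{nb_j(y)}/r'_j$.

Pulled back through the isometries, the projectors onto these blocks are the
projectors onto the outcomes $x$ and $y$. So measuring both block labels on
$\Psi$ has the statistics of the Bell experiment with settings $(i,j)$. By
Fact~\ref{fact:purify} and (\ref{eq:pad}), whenever $S_i\subset T_j$ we
have, in distribution,
\begin{equation}\label{eq:density}
\Lambda(S_i,T_j)=n\big(b_j(y)-a_i(x)\big)+\log\frac{q_j(y)}{p_i(x)}
+F(T_j)-F(S_i).
\end{equation}
Here $F(S_i):=F_0(S_i)-\log r_i$ and $F(T_j):=F_0(T_j)-\log r'_j$. On
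outcomes of positive probability, $|\log(q_j(y)/p_i(x))|$ is at most a
constant $c_0$ that does not depend on $n$.

\medskip\noindent{\em The defect.}
By (\ref{eq:density}), Proposition~\ref{prop:bell} and
Fact~\ref{fact:spectrum}(a),
\[
I^\epsilon(S_j,T_j)\ge F(T_j)-F(S_j)-c_0.
\]
Similarly, Fact~\ref{fact:spectrum}(d) with $\delta=\epsilon/3$ gives
\[
I^{1-\epsilon}(S_{j+1},T_j)\le F(T_j)-F(S_{j+1})+c_0+2\log(9/\epsilon)
-n\,[j=m-1],
\]
where $S_m=S_0$ and the bracket is an indicator. On summing over $j$ the
values of $F$ cancel. This leaves $\Delta\ge n-2mc_0-2m\log(9/\epsilon)$.
\end{proof}

The hexagon satisfies the hypothesis of Theorem~\ref{thm:fail}, which proves
the failure of (\ref{eq:hexagon}) stated in the introduction.

\medskip\noindent{\bf Remark:}
If the inputs have $N$ bits in all, then the first argument in (\ref{eq:I})
is at most $2^N$ times the second. Hence
$0\le I^\epsilon(S,T)\le N+\log\frac1{1-\epsilon}$, and no defect can grow
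faster than linearly in $N$.

\medskip
We can now state the dichotomy.

\begin{theorem}\label{thm:main}
For a family $\cF$ of subsets of $[k]$, the following are equivalent.
\begin{enumerate}
\item The inclusion graph of $\cF$ is chordal.
\item For every cycle in $\cF$ of length $l$, every quantum state, and all
errors with $\sum_e\epsilon_e\le1-\gamma<1$, the defect is at most
$18l^2\gamma^{-1}\log(21l/\gamma)$.
\item For every cycle in $\cF$ there is an $\epsilon\in(0,1)$ such that,
with all errors equal to $\epsilon$, the defect is at most $o(N)$, uniformly
over classical quantum MACs with independent uniform inputs of at most $N$
bits.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1. A cycle of length at least four has a chord, so choose one that
spans as few steps as possible. It spans exactly two steps, since otherwise
it would close an induced cycle of length at least four. Hence some set can
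be deleted, and by induction every cycle in $\cF$ is triangulable.
Theorem~\ref{thm:cycle} now gives 2.

Statement 2 gives 3 with $\epsilon=1/(2l)$.

Finally, suppose that 1 fails, and take an induced cycle of length at least
four. It contains no triangle of the inclusion graph, so no three of its
members are nested. By Theorem~\ref{thm:fail}, 3 fails for this cycle.
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}
The hypothesis testing mutual information obeys the basic chain rule with
the classical error budget, and so it obeys every rule obtained by
triangulating a cycle. With three or more senders there are other rules,
classically just as easy to prove, that fail by a constant fraction of the
rates. It follows that no notion of intersection of quantum tests, whatever
ancillas or perturbations it uses, can reproduce the classical argument for
(\ref{eq:classical}) in general.

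Our dichotomy classifies families of sets. For a single cycle we have
settled the triangulable case and the case with no three nested members. We
do not know what happens for the remaining cycles.

The violation in Theorem~\ref{thm:fail} is linear in the input length, but
only of the order of the square root of the output length. The quadratic
cost comes from the phases $\varphi$ in the group $G$. It would be
interesting to know whether every cycle has defect $O(\sqrt N)$, at fixed
errors summing to less than one, when the entire system has $N$ qubits. We
have also not tried to find how the constants in Theorem~\ref{thm:fail} must
depend on $\epsilon$.

\appendix
\section{Proof of Proposition~\ref{prop:bell}}\label{sec:bell}
Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry its uniform probability
measure. The {\em frequency} of a unit vector $\phi\in L^2(\mathbb T^d)$ is
the random point of $\mathbb Z^d$ with distribution $|\hat\phi|^2$. This
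distribution is a continuous function of $\phi$ in total variation distance.

In \ref{sub:hardy} we find a function whose frequency can be pushed to
either side of zero by suitable phases. In \ref{sub:phases} we approximate
these phases by translates of one fixed phase $g$. In \ref{sub:packets} we
give each translate its own variable, so that each party acts only on its
own variables. In \ref{sub:qubits} we replace each variable by a string of
qubits, on which $g$ is the change from the standard to the Hadamard basis.
Each of the four steps has an error that can be made smaller than $\eta/4$,
once the choices in the earlier steps are fixed.

\subsection{A function with one sided frequency}\label{sub:hardy}
For $0<p<2\pi$ and $0\le i,j<m$ put
\[
\alpha_i(p):=ip/m,\qquad\beta_j(p):=-(j+\tfrac12)p/m.
\]
Then
\[
\alpha_j+\beta_j=-\frac p{2m},\qquad
\alpha_{j+1}+\beta_j=\frac p{2m}\quad(j<m-1),\qquad
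\alpha_0+\beta_{m-1}=\frac p{2m}-p.
\]
Let $0<\nu<1/2$, and let $\phi\in L^2(\mathbb T)$ be the positive unit
vector proportional to $(2\sin(p/2))^{-\nu}$. Since
$1-e^{\ii p}=2\sin(p/2)\,e^{\ii(p-\pi)/2}$, the function
$\phi\,e^{-\ii\nu p/2}$ is a constant multiple of $(1-e^{\ii p})^{-\nu}$.
The binomial series of the latter has square summable coefficients and is
its Fourier series. So its frequency is always nonnegative. The frequency of
the complex conjugate $\phi\,e^{\ii\nu p/2}$ is then always nonpositive.

Replacing $\nu$ by $1/m$ in these phases moves the vectors by at most
$\pi|\nu-1/m|$. Take $\nu=1/m$ if $m\ge3$, and take $\nu$ close to $1/2$ if
$m=2$. Let $N_{ij}$ be the frequency of $\phi\,e^{\ii(\alpha_i+\beta_j)}$.
With probability as close to one as we wish,
\begin{equation}\label{eq:freq}
N_{jj}\ge0,\qquad N_{j+1,j}\le0\quad(j<m-1),\qquad N_{0,m-1}\le-1.
\end{equation}
It remains to build an experiment in which $b_j-a_i$ has nearly the
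distribution of $N_{ij}$.

\subsection{Approximating the phases}\label{sub:phases}
Write $z=e^{\ii p}$ and define
\[
g(p):=2\sum_{k\ge1}2^{-k/2}\,\frac{\sin kp}{k},\qquad\text{so that}\qquad
e^{\ii g}=\frac{\sqrt2-z^{-1}}{\sqrt2-z}.
\]
Let $\mathcal G$ be the uniform closure of the set of finite sums of
translates of $g$. We claim that $\mathcal G$ contains every real
trigonometric polynomial with mean zero.

The sum of $N$ equally spaced translates of $g$ is $O(2^{-N/2})$ uniformly.
So $-g\in\mathcal G$, and $\mathcal G$ is a closed translation invariant
group under addition. For real $c$, the functions $N(g(\cdot+c/N)-g)$
converge uniformly to $cg'$. So $\mathcal G$ contains the closed real span
of the translates of $g'=2\sum_{k\ge1}2^{-k/2}\cos kp$. Convolving $g'$ with
$\cos(kp+\theta)$ now proves the claim.

Subtracting the mean from $\alpha_i$ or $\beta_j$ only introduces a constant
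phase. After doing so, approximate these functions in measure by finite sums
\[
\tilde\alpha_i=\sum_{k\in J_i}g(\cdot+\theta_k),\qquad
\tilde\beta_j=\sum_{k\in J'_j}g(\cdot+\theta_k),
\]
where the index sets $J_i,J'_j$ partition $\{1,\ldots,K\}$. By dominated
convergence, the frequency of
$\phi_{ij}:=\phi\,e^{\ii(\tilde\alpha_i+\tilde\beta_j)}$ can be made
arbitrarily close in distribution to $N_{ij}$.

\subsection{Separating the variables}\label{sub:packets}
Let $\chi\in L^2(\mathbb T)$ be a unit vector supported in a short arc
around zero. Define unit vectors in $L^2(\mathbb T^{K+1})$ by
\[
\Omega(p_0,\ldots,p_K):=\phi(p_0)\prod_{k=1}^K\chi(p_k-p_0-\theta_k),\qquad
\Omega_{ij}:=\Omega\prod_{k\in J_i\cup J'_j}e^{\ii g(p_k)}.
\]
By the continuity of $g$, the distance between $\Omega_{ij}$ and
\[
\phi_{ij}(p_0)\prod_{k=1}^K\chi(p_k-p_0-\theta_k)
\]
tends to zero as the arc shrinks. The frequency of this last function has
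the form $(N-\sum_ky_k,\ y_1,\ldots,y_K)$, where $N$ is the frequency of
$\phi_{ij}$ and the $y_k$ are independent copies of the frequency of $\chi$.
Hence the sum of the coordinates of the frequency of $\Omega_{ij}$ can be
made arbitrarily close in distribution to the frequency of $\phi_{ij}$.

\subsection{Replacing each variable by qubits}\label{sub:qubits}
Take a string of qubits at positions $-W+1,\ldots,W$. For $-W\le t\le W$,
let $v_t$ be the product state with $\ket+$ at the positions up to $t$ and
$\ket0$ at the later ones. Then $\langle v_s|v_t\rangle=2^{-|s-t|/2}$. The
function $|\sqrt2-z^{-1}|^{-2}$ is the Poisson kernel with parameter
$2^{-1/2}$. Therefore
\[
\iota:\ v_t\mapsto\frac{z^t}{\sqrt2-z^{-1}}
\]
extends to an isometry from the span of the $v_t$ into $L^2(\mathbb T)$. As
$W\to\infty$, its ranges increase to a dense subspace.

In the standard basis, let the {\em reading} of the string be the position
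of the last $1$, or $-W$ if there is none. For $t>-W$, the vector
$e_t:=\sqrt2v_t-v_{t-1}$ has $\ket+$ before position $t$, $\ket1$ at $t$,
and $\ket0$ afterwards. So it has reading $t$. These vectors, together with
$v_{-W}$, form an orthonormal basis of the span with distinct readings, and
\[
\iota(e_t)=z^t.
\]

In the Hadamard basis, let the reading be the position just before the first
$\ket-$, or $W$ if there is none. For $t<W$, the vector
$f_t:=\sqrt2v_t-v_{t+1}$ has $\ket+$ up to position $t$, $\ket-$ at $t+1$,
and $\ket0$ afterwards. So it has reading $t$. These vectors, together with
$v_W$, again form an orthonormal basis with distinct readings, and
\[
\iota(f_t)=z^te^{-\ii g}.
\]

Thus for a state $v$ in the span and $|t|<W$, the amplitude of reading $t$
is the $t$th Fourier coefficient of $\iota(v)$ in the standard basis, and of
$e^{\ii g}\iota(v)$ in the Hadamard basis.

Now take $K+1$ such strings, indexed by $0,\ldots,K$. Project $\Omega$ onto
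the range of $\iota^{\otimes(K+1)}$, normalise, and let $\Phi$ be the
preimage. Alice holds string $0$ and the strings in $\bigcup_iJ_i$, and Bob
holds the rest. Alice's setting $i$ selects the Hadamard basis exactly on
$J_i$, and Bob's setting $j$ selects it exactly on $J'_j$. For Bob's strings
the function value is the reading, and for Alice's it is minus the reading.
So $b_j-a_i$ is the sum of all the readings.

With settings $(i,j)$, the probability of any fixed tuple of readings tends,
as $W\to\infty$, to the squared modulus of the corresponding Fourier
coefficient of $\Omega_{ij}$. Pointwise convergence to a probability
distribution on a countable set implies convergence in total variation.
Hence, for large $W$, the distribution of $b_j-a_i$ is as close as required
to that of $N_{ij}$. Together with (\ref{eq:freq}), this proves
Proposition~\ref{prop:bell}.\hfill$\square$

\end{document}
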